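\documentclass[11pt,letterpaper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Kh}{\widehat K}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Rast}{Rast}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\TV}{TV}

\title{Support estimation for heavy-tailed multivariate data: exact consistency conditions, optimal rates and the cost of unknown marginals}
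\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The support of the angular measure tells a risk manager which combinations of large losses occur together. Lehtomaa and Resnick proved that a grid based estimator of this set is consistent if the marginals are tail equivalent, the support is suitably placed in the grid, and no extreme observation falls away from the support.

We study a trimmed version of their estimator in any dimension $N\ge2$. We give a necessary and sufficient condition for its consistency, for both raw and rank transformed data. We also determine what must be known about the angular measure, or about the speed of convergence to it, for any consistent estimator to exist. Under polynomial conditions we find the minimax rate in Hausdorff distance, including logarithmic factors. When balls of radius $\delta$ centered in the support carry mass at least of order $\delta^s$, unknown marginals cost a power of the sample size if $1\le s<2$ and leave the rate unchanged if $s\ge2$.
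\end{abstract}

\section{Introduction}\label{intro}

This paper treats three questions about the set of directions in which a heavy-tailed random vector becomes large: When can the set be estimated, how accurately, and what is lost if the marginal distributions are unknown?

In finance and insurance this set shows which assets or lines of business can suffer large losses at once, and in what proportions. Under multivariate regular variation (MRV) it is the support $K$ of the angular measure. The angular measure is a limit, so the data are not a sample from it, and some of the largest observations may point away from $K$.

Das, Mitra and Resnick \cite{DMR} proposed estimating $K$ by the angles of the $k$ largest observations, and Das and Resnick \cite{DR} considered interval supports. Our starting point is Theorem 2.1 of Lehtomaa and Resnick \cite{LR}. It states that the union of the grid cells hit by these angles converges to $K$ in Hausdorff distance, under standard MRV and two further conditions. First, $K$ must never meet a closed cell only on its boundary. Second, for every $\eta>0$, the expected number of the $k$ angles farther than $\eta$ from $K$ must tend to zero. No rate is given, and the effect of the rank transform is left open in their last section.

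Later, Wang and Resnick \cite[Theorem 5.1]{WR} estimated an interval support consistently for $N=2$, under second order regular variation with tail index greater than one. H\"agele and Lehtomaa \cite{HL} described the riskiest directions of general heavy-tailed distributions. Other work identifies the faces of the simplex that carry mass \cite{GSC,SWT,BF}, or bounds the deviations of the rank based empirical angular measure \cite{CJLSS}. We know of no minimax theory in this literature for the Hausdorff estimation of a general support.

Our approach is to delete the most isolated angles before forming the grid estimate. It improves \cite[Theorem 2.1]{LR} as follows.
\begin{enumerate}
\item Theorem \ref{t:cons} removes the first condition, replaces the second by a necessary and sufficient one, and covers rank transformed data.
\item Theorem \ref{t:dich} characterizes the classes, specified by their angular measures and speeds of convergence, that admit a consistent estimator. A trimmed grid estimator is consistent on each of them.
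\item Theorem \ref{t:minimax} gives matching upper and lower bounds on the rate. They show exactly when unknown marginals slow down support estimation.
\item Theorem \ref{t:adapt} determines which rates can be attained simultaneously when the exponents of the model are unknown. For ranks it requires $s\ge2$.
\end{enumerate}

\subsection{Why the rank transform may mislead}

Ranks yield consistent estimates of the angular measure. The following example shows that this does not carry over to its support.

\begin{example}\label{ex:rank}
Let $T$ be standard Pareto, that is, $\prob(T>t)=1/t$ for $t\ge1$. Let $\Z$ be $T(1,2)$ or $T(2,1)$ according to an independent fair coin. Then $K=\{(1/3,2/3),(2/3,1/3)\}$ and every observed angle lies in $K$.

In a sample of size $n\ge2$, the ratio of the two largest values of $T$ is standard Pareto, so it exceeds $2$ with probability $1/2$. In that case one observation is the largest in both coordinates. After the rank transform it has the largest norm and its angle is $(1/2,1/2)$. Thus the estimator in \cite[Theorem 2.1]{LR}, applied to ranks, is inconsistent for every choice of $k$ and of the grid.
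\end{example}

\subsection{Plan of the paper}

The remainder of Section \ref{intro} fixes the setting. Section \ref{s:est} defines the estimator, proves a finite sample inequality and settles consistency. Section \ref{s:rates} concerns rates.

\subsection{Basic notation}

We write $\|\cdot\|$ for the $L_1$-norm on $\mathbb R^N$, $d$ for Euclidean distance and $B(\x,r)$ for a closed ball. Upper indices denote components. The simplex is $C_+^N:=\{\x\in\mathbb R_+^N:\|\x\|=1\}$. For non-zero $\x,\y\in\mathbb R_+^N$,
\begin{equation}\label{e:angle}
d(\x/\|\x\|,\y/\|\y\|)\le 2\|\x-\y\|/\|\y\|.
\end{equation}
The Hausdorff distance between non-empty compact subsets of $C_+^N$ is $D$, so $D\le\sqrt2$. An estimator $\Kh_n$ is such a set, depending measurably on an iid sample $\Z_1,\dots,\Z_n$. It is \emph{consistent} if $D(\Kh_n,K)\to0$ in probability. For measures, $\TV(G,H):=\sup_E|G(E)-H(E)|$, and $G\wedge H$ is the largest measure below both. The letters $c,C$ denote positive constants whose values may change.

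\subsection{Multivariate regular variation}

A vector $\Z\in\mathbb R_+^N$ is \emph{standard MRV} if $\|\Z\|$ has a regularly varying tail with index $-\alpha<0$ and the law of $\Z/\|\Z\|$ given $\|\Z\|>r$ converges weakly as $r\to\infty$. The limit is the \emph{angular measure} $\s$; see \cite[Chapter 6]{Res}. We consider two models. Each defines an angle $\Theta$ and a level $L$.
\begin{description}
\item[Model (S).] $\Z$ is standard MRV. To exclude ties, $\|\Z\|$ has a continuous distribution function $F$. Set $\Theta:=\Z/\|\Z\|$ and $L:=1/(1-F(\|\Z\|))$.
\item[Model (R).] $\Z$ has unknown continuous marginal distribution functions $F_j$, and the vector $\V$ with $V^{(j)}:=1/(1-F_j(Z^{(j)}))$ is standard MRV. Set $\Theta:=\V/\|\V\|$ and $L:=\|\V\|/N$. Here $\s$ is the angular measure of $\V$, and its mean is $(1/N,\dots,1/N)$.
\end{description}
In both models $K:=\supp\s$ and
\begin{equation}\label{e:mrv}
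t\,\prob(L>t,\ \Theta\in\cdot)\Rightarrow\s,\qquad t\to\infty .
\end{equation}

\subsection{Mass outside and near the support}

For $t\ge1$ and $\delta>0$ define the \emph{leakage} and the \emph{lower mass} by
\begin{align*}
\ell(t,\delta)&:=t\,\prob(L>t,\ d(\Theta,K)>\delta),\\
\mu(t,\delta)&:=\inf_{\x\in K}t\,\prob(t<L\le2t,\ d(\Theta,\x)\le\delta).
\end{align*}
Regular variation alone gives, for each $\delta>0$,
\begin{equation}\label{e:free}
\lim_{t\to\infty}\ell(t,\delta)=0,\qquad \liminf_{t\to\infty}\mu(t,\delta)>0 .
\end{equation}
The first relation follows from \eqref{e:mrv} and the portmanteau theorem. For the second, note that $t\prob(t<L\le2t,\Theta\in\cdot)\Rightarrow\s/2$. Cover $K$ by finitely many open balls of radius $\delta/2$ centered in $K$. Each has positive $\s$-measure, and every $B(\x,\delta)$ with $\x\in K$ contains one of them.

\section{Support estimation}\label{s:est}

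This section defines the estimator and determines when it is consistent. The trimming rule is the nearest neighbor outlier rule of Ramaswamy, Rastogi and Shim \cite{RRS}. Lemma \ref{l:trim} is in the spirit of the Hausdorff guarantees proved for a related rule by Buchet, Dey, Wang and Wang \cite{BDWW}. The ranks are controlled by a ratio inequality of Wellner \cite{Wel}.

\subsection{The trimmed grid estimator}

\subsubsection{Select the angles.}
Let $1\le k\le n$ and $t:=n/k$. In Model (S), let $I$ index the $k$ observations of largest norm and put $\widehat\Theta_i:=\Theta_i$. In Model (R), put
\[
\widehat V_i^{(j)}:=\frac{n}{\#\{l:Z_l^{(j)}\ge Z_i^{(j)}\}},\qquad
\widehat\Theta_i:=\frac{\widehat\V_i}{\|\widehat\V_i\|},\qquad
\widehat L_i:=\frac{\|\widehat\V_i\|}{N},
\]
and $I:=\{i:t<\widehat L_i\le8t\}$. The upper cutoff discards the observations responsible for Example \ref{ex:rank}. The family $(\widehat\Theta_i)_{i\in I}$ is the \emph{cloud}. Its points are counted with multiplicity, and
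\[
\Out(\eta):=\#\{i\in I:d(\widehat\Theta_i,K)>\eta\}.
\]

\subsubsection{Trim and rasterize.}
For each $m\ge1$ fix a finite partition of $C_+^N$ into Borel cells of diameter at most $c_0/m$, where $c_0$ depends only on $N$. The grid of \cite{LR}, pulled back by their simplex mapping, is an example. Let $\Rast(E,m)$ be the closure of the union of the cells meeting $E$. Then $D(\Rast(E,m),E)\le c_0/m$.

\begin{definition}
Let $p\ge0$ be an integer. The \emph{isolation} $d_i$ of a cloud point is the smallest radius for which $B(\widehat\Theta_i,d_i)$ contains at least $p+1$ cloud points. Delete the $p$ points of largest isolation, breaking ties by index, and let $E$ be the set of remaining points. The \emph{trimmed grid estimator} is
\[
\Kh(k,p,m):=\Rast(E,m).
\]
If $\#I\le p$, set $\Kh(k,p,m):=C_+^N$.
\end{definition}

\subsection{A finite sample inequality}

\begin{lemma}\label{l:trim}
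Suppose that $\Out(\eta)\le p$ and that every ball $B(\x,\eta)$ with $\x\in K$ contains more than $p$ cloud points. Then $D(\Kh(k,p,m),K)\le3\eta+c_0/m$.
\end{lemma}

\begin{proof}
Each of these balls retains a point after the deletion, so every point of $K$ is within $\eta$ of $E$.

If $\widehat\Theta_i$ is within $\eta$ of some $\x\in K$, then $B(\widehat\Theta_i,2\eta)\supset B(\x,\eta)$ and hence $d_i\le2\eta$. So at most $p$ points have isolation above $2\eta$, and all of them are deleted. A remaining point therefore has $p+1$ cloud points within distance $2\eta$. One of these is within $\eta$ of $K$, so the remaining point is within $3\eta$ of $K$.
\end{proof}

With $c$ and $C$ depending only on $N$, write
\[
\varepsilon_k(\delta):=Ce^{-ck}\ \text{ in Model (S)},\qquad
\varepsilon_k(\delta):=Ce^{-ck\delta^2}\ \text{ in Model (R)}.
\]

\begin{lemma}\label{l:sandwich}
Let $k\le n/2$ and $0<\delta\le1$. With probability at least $1-\varepsilon_k(\delta)$,
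\begin{equation}\label{e:sandwich}
\{i:2t<L_i\le4t\}\subset I\subset\{i:L_i>t/2\},\qquad
\max_{i\in I}d(\widehat\Theta_i,\Theta_i)\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
In Model (S) it suffices that $\#\{i:L_i>2t\}\le k\le\#\{i:L_i>t/2\}$. These counts are binomial with means $k/2$ and $2k$, so Chernoff's bounds give the claim.

In Model (R), let $\mathbb G_j$ be the empirical distribution function of the uniform variables $U_i^{(j)}:=1/V_i^{(j)}$. Almost surely $1/\widehat V_i^{(j)}=\mathbb G_j(U_i^{(j)})$. Put
\[
u_0:=\frac1{16Nt},\qquad \Gamma:=\max_j\sup_{u_0\le u\le1}\left|\frac{\mathbb G_j(u)}u-1\right| .
\]
The ratio $\mathbb G_j(u)/u$ is a martingale as $u$ decreases. By Doob's inequality for its exponentials, the supremum obeys the binomial Chernoff bounds at $u_0$; see \cite{Wel}. Thus
\[
\prob(\Gamma>\delta/2)\le2Ne^{-nu_0\delta^2/12}=2Ne^{-k\delta^2/(192N)} .
\]

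Suppose $\Gamma\le\delta/2$. If $L_i\le4t$, then $U_i^{(j)}\ge4u_0$ for all $j$. If $\widehat L_i\le8t$, then $\mathbb G_j(U_i^{(j)})\ge2u_0>\mathbb G_j(u_0)$, so $U_i^{(j)}>u_0$ for all $j$. In either case $|V_i^{(j)}/\widehat V_i^{(j)}-1|\le\delta/2$ for all $j$. It follows that $1/2\le L_i/\widehat L_i\le3/2$, which gives both inclusions. The bound on the angles follows from \eqref{e:angle}.
\end{proof}

\begin{proposition}\label{p:dev}
In either model, let $k\le n/2$, $0<\delta\le1$ and $p\le k\mu(2t,\delta)/4$. Then $\Kh=\Kh(k,p,m)$ satisfies
\begin{multline}\label{e:dev}
\prob\bigl(D(\Kh,K)>9\delta+c_0/m\bigr)\\
\le\varepsilon_k(\delta)+C\delta^{1-N}e^{-k\mu(2t,\delta)/16}+\prob(\Out(3\delta)>p),
\end{multline}
where $C$ depends only on $N$. Moreover,
\begin{equation}\label{e:out}
\prob(\Out(3\delta)>p)\le\varepsilon_k(\delta)+\left(\frac{2ek\,\ell(t/2,\delta)}{p+1}\right)^{p+1}.
\end{equation}
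\end{proposition}

\begin{proof}
Choose a $\delta$-net of $K$ consisting of at most $C\delta^{1-N}$ points of $K$. For a net point $\y$, the number of indices with $2t<L_i\le4t$ and $d(\Theta_i,\y)\le\delta$ is binomial with mean at least $k\mu(2t,\delta)/2$. By Chernoff's bound it is at most $p$ with probability at most $e^{-k\mu(2t,\delta)/16}$. If all these counts exceed $p$ and \eqref{e:sandwich} holds, every $B(\x,3\delta)$ with $\x\in K$ contains more than $p$ cloud points. Lemma \ref{l:trim} with $\eta=3\delta$ proves \eqref{e:dev}.

Under \eqref{e:sandwich}, $\Out(3\delta)$ is at most $\#\{i:L_i>t/2,\ d(\Theta_i,K)>\delta\}$. This count is binomial with mean $\lambda=2k\ell(t/2,\delta)$. It exceeds $p$ with probability at most $\lambda^{p+1}/(p+1)!\le(e\lambda/(p+1))^{p+1}$.
\end{proof}

\subsection{Consistency of the trimmed grid estimator}

Call sequences $k=k(n)$ and $m=m(n)$ \emph{admissible} if $k\to\infty$, $k/n\to0$ and $m\to\infty$.

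\begin{theorem}\label{t:cons}
In either model, let $k,m$ be admissible and let $p=p(n)=o(k)$. Then $\Kh(k,p,m)$ is consistent if and only if
\begin{equation}\label{e:iff}
\prob(\Out(\eta)>p)\to0\qquad\text{for every }\eta>0 .
\end{equation}
In particular, it is consistent if
\begin{equation}\label{e:suff}
k\,\ell\bigl(n/(2k),\eta\bigr)=o(p+1)\qquad\text{for every }\eta>0 .
\end{equation}
\end{theorem}

\begin{proof}
If $\Out(\eta)>p$, a point farther than $\eta$ from $K$ survives the deletion. So \eqref{e:iff} is necessary.

Fix $\delta\in(0,1]$. By \eqref{e:free}, Proposition \ref{p:dev} applies for large $n$, and the first two terms on the right of \eqref{e:dev} tend to zero. So \eqref{e:iff} is sufficient. Finally, \eqref{e:suff} implies \eqref{e:iff} by \eqref{e:out}.
\end{proof}

\begin{remark}
For $p=0$ in Model (S), the estimator is that of \cite[Theorem 2.1]{LR}, viewed on the simplex. The sampling condition there is $\ex\Out(\eta)\to0$, which implies \eqref{e:iff}. So Theorem \ref{t:cons} contains that result and shows that its condition on cell boundaries is unnecessary.

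If $\ell(t,\eta)$ is of exact order $t^{-\rho}$ for small $\eta$, the condition in \cite{LR} requires $k=o(n^{\rho/(1+\rho)})$. With $p=\lfloor k/\log(n/k)\rfloor$, condition \eqref{e:suff} holds for every admissible $k$ and every $\rho>0$.
\end{remark}

\subsection{Existence of consistent estimators}

Could another estimator dispense with conditions on the leakage altogether? Call a non-increasing function $\beta\colon[1,\infty)\to(0,\infty)$ with limit $0$ a \emph{speed}. Say that a law \emph{has speed} $\beta$ if $\ell(t,\eta)=O(\beta(t))$ for every $\eta>0$. By \eqref{e:free} every law has a speed, for instance
\[
\beta(t)=1/t+\sup_{u\ge t}\sum_{j\ge1}2^{-j}\min\{1,\ell(u,1/j)\}.
\]
For a law with speed $\beta$, Theorem \ref{t:cons} gives consistency with
\begin{equation}\label{e:pbeta}
p=\bigl\lfloor k\sqrt{\beta(n/(2k))}\bigr\rfloor .
\end{equation}

Let $\mathcal B$ be a non-empty set of speeds. Let $\mathcal S$ be a non-empty set of probability measures on $C_+^N$, with mean $(1/N,\dots,1/N)$ in Model (R). Write $\mathcal Q(\mathcal S,\mathcal B)$ for the laws in the model whose angular measure is in $\mathcal S$ and which have a speed in $\mathcal B$. The negative part of the next theorem uses a diagonal argument. For earlier impossibility results of a topological kind, see \cite{Don,DP}.

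\begin{theorem}\label{t:dich}
In either model, the following are equivalent.
\begin{enumerate}[$1)$]
\item Some estimator is consistent for every law in $\mathcal Q(\mathcal S,\mathcal B)$.
\item At least one of the following holds:
\begin{enumerate}[$(a)$]
\item there is a speed $\beta^*$ such that $\beta=O(\beta^*)$ for every $\beta\in\mathcal B$;
\item the map $\s\mapsto\supp\s$, restricted to $\mathcal S$, is continuous from the weak topology to the Hausdorff metric.
\end{enumerate}
\item For all admissible $k,m$ there is a data driven $\hat p$ such that $\Kh(k,\hat p,m)$ is consistent for every law in $\mathcal Q(\mathcal S,\mathcal B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
$2)\Rightarrow1)$: Under (a), use \eqref{e:pbeta} with $\beta^*$. For (b), recall that the empirical angular measure $\hat\s_n$, computed from ranks in Model (R), converges weakly in probability to $\s$ under MRV alone \cite[Section 9.2]{Res}. Fix a sequence that is dense in $\mathcal S$. Let $\tilde\s_n$ be its first member whose Prokhorov distance to $\hat\s_n$ is within $1/n$ of the infimum over $\mathcal S$. Then $\tilde\s_n\to\s$ in probability, so $\supp\tilde\s_n$ is consistent by (b).

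$1)\Leftrightarrow3)$: Only one direction needs proof. Let $\widetilde K_n$ be consistent on the class, and let $\hat p$ minimize $D(\Kh(k,p,m),\widetilde K_n)$ over $0\le p\le k$. For a given law in the class, take $p$ from \eqref{e:pbeta}. For large $n$,
\[
D(\Kh(k,\hat p,m),K)\le D(\Kh(k,p,m),K)+2D(\widetilde K_n,K),
\]
and the right side tends to zero in probability.

$1)\Rightarrow2)$: We first describe a family of laws. Let $T$ be standard Pareto. Let $\Xi\in C_+^N$ have conditional law $H_u$ given $T=u$, where $H_u\Rightarrow H_\infty\in\mathcal S$ as $u\to\infty$. In Model (S), set $\Z=T\Xi$, so that $L=T$ and $\Theta=\Xi$.

In Model (R), set $\Z=T\Xi+\mathbf U$ with $\mathbf U$ independent and uniform on $[0,1]^N$. The marginals are continuous and $z\prob(Z^{(j)}>z)\to1/N$. Hence $\|\V-NT\Xi\|\le g(T)$ for a deterministic non-decreasing function $g(u)=o(u)$.

In both cases the law belongs to the model and has angular measure $H_\infty$. By \eqref{e:angle}, for each $\eta>0$ and all large $t$,
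\begin{equation}\label{e:leakH}
\ell(t,\eta)\le t\,\prob\bigl(T>t/2,\ d(\Xi,\supp H_\infty)>\eta/2\bigr).
\end{equation}

Now suppose that $\Kh_n$ is consistent on the class while (a) and (b) both fail. There are $\s_j\Rightarrow\s$ in $\mathcal S$, with supports $K_j$ and $K$, and $\eta_0>0$ such that $D(K_j,K)>2\eta_0$. Passing to a subsequence, assume $\s_j\{\x:d(\x,K)>1/j\}\le1/j$.

Set $t_1=1$ and $n_0=0$. Suppose $t_1,\dots,t_j$ and $n_{j-1}$ have been chosen. For $J\subset\{1,\dots,j-1\}$, let $Q_{J,j}$ be the law defined by
\[
H_u=\begin{cases}\s_i,&t_i<u\le t_{i+1},\ i\in J,\\ \s_j,&u>t_j,\\ \s,&\text{otherwise.}\end{cases}
\]
By \eqref{e:leakH} its leakage at each $\eta$ is eventually zero, so it belongs to the class. There are finitely many sets $J$. We can therefore choose $n_j>n_{j-1}$ such that $D(\Kh_{n_j},K_j)\le\eta_0$ with probability at least $3/4$ under every $Q_{J,j}$. Then choose $t_{j+1}>\max\{t_j+1,4n_j\}$.

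For some $\beta\in\mathcal B$, the set $J_*:=\{j:\beta(2t_{j+1})\ge1/j\}$ is infinite. Otherwise (a) would hold with $\beta^*=1/j$ on $[2t_{j+1},2t_{j+2})$. Let $Q$ be the law with $H_u=\s_j$ for $t_j<u\le t_{j+1}$, $j\in J_*$, and $H_u=\s$ otherwise. Its angular measure is $\s$. By \eqref{e:leakH}, for each $\eta$ and large $t$,
\[
\ell(t,\eta)\le2\max\{1/j:j\in J_*,\ 2t_{j+1}>t\}\le2\beta(t).
\]
So $Q$ belongs to the class.

For $j\in J_*$, the laws $Q$ and $Q_{J_*\cap[1,j),\,j}$ use the same $H_u$ for $u\le t_{j+1}$. Their samples of size $n_j$ are thus within $n_j/t_{j+1}<1/4$ in total variation. Hence under $Q$ we have $D(\Kh_{n_j},K)>\eta_0$ with probability at least $1/2$ for all $j\in J_*$. This contradicts consistency.
\end{proof}

\begin{corollary}
In neither model is there an estimator that is consistent for all laws.
\end{corollary}

\begin{proof}
The set of all speeds violates (a), since $\sqrt{\beta^*}$ is a speed whenever $\beta^*$ is. To violate (b), mix the uniform law on the vertices of $C_+^N$ with a mass $1/j$ at the center and let $j\to\infty$.
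\end{proof}

\section{Rates of convergence}\label{s:rates}

For a sample from a fixed measure that gives mass at least $a\delta^s$ to $\delta$-balls centered in its support, the sample itself estimates the support at rate $(\log n/n)^{1/s}$; see \cite{CR,CGLM}. In our problem the rate also depends on the leakage and on whether the marginals are known.

\subsection{Classes of distributions}

\begin{definition}
Let $s\ge1$, $\rho>0$, $\kappa\ge0$ and $A\ge1$. In either model, $\cP(s,\rho,\kappa;A)$ is the class of laws such that, for all $t\ge A$ and $0<\delta\le1$,
\begin{equation}\label{e:class}
\ell(t,\delta)\le At^{-\rho}\delta^{-\kappa},\qquad
\mu(t,\delta)\ge A^{-1}\delta^s-At^{-\rho}\delta^{-\kappa}.
\end{equation}
\end{definition}

These conditions quantify \eqref{e:free}. They do not require $K$ to be smooth, convex or connected. The classes grow with $s$ and $A$.

\begin{example}
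Suppose $\s(B(\x,\delta))\ge a\delta^s$ for $\x\in K$ and $\delta\le1$, where $a>0$.
\begin{enumerate}[a)]
\item If \eqref{e:mrv} holds in total variation at rate $t^{-\rho}$, then \eqref{e:class} holds for some $A$ with $\kappa=0$.
\item In Model (S), let $\Z=R\Xi+\Y$, where $R$ is Pareto$(\alpha)$ and $\Xi\sim\s$ is independent of $R$. The vector $\Y\ge\mathbf 0$ may depend on both and satisfies $\prob(\|\Y\|>y)\le Cy^{-\alpha_0}$ with $\alpha_0>\alpha$. Such sums are a usual source of hidden regular variation. Then \eqref{e:class} holds for some $A$ with $\rho=\alpha_0/\alpha-1$ and $\kappa=\alpha_0$.

Indeed, let $b(t)\sim t^{1/\alpha}$ be the $(1-1/t)$-quantile of $\|\Z\|$ and put $c=\min\{1/4,(2^{1/\alpha}-1)/2\}$. The event $\|\Y\|>c\delta b(t)$ has probability $O(t^{-1-\rho}\delta^{-\kappa})$. Outside it, $L>t$ implies $d(\Theta,\Xi)\le\delta/2$, and $b(t)<R\le b(2t)-cb(t)$ implies $t<L\le2t$ almost surely. This range of $R$ has probability of order $1/t$.
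\end{enumerate}
\end{example}

\subsection{Distributions used in the lower bounds}

As in Hall and Welsh \cite{HW}, we compare laws that differ only beyond a high threshold. Let $G,H$ be probability measures on $[0,1]$ and let $\tau\ge1$. Let $T$ be standard Pareto. Given $T$, let $W$ have law $G$ if $T\le\tau$ and law $H$ if $T>\tau$. Put
\[
\psi(w):=\frac{(e^w,1,\dots,1)}{e^w+N-1},\qquad v:=\TV(G,H),\qquad J:=\supp H .
\]
The map $\psi$ is $1$-Lipschitz on $\mathbb R$ and bi-Lipschitz on $[-1,1]$. Let $P[G,H,\tau]$ be the law of $\Z=T\psi(W)$ in Model (S), and of $\Z=T(e^W,1,\dots,1)$ in Model (R). When $G=H$ it does not depend on $\tau$, and we write $P[G]$.

We compute the standardization in Model (R). Let $c_H:=\log\int e^wH(dw)$ and $c(z):=\log(z\prob(Te^W>z))$ for $z\ge1$. Both lie in $[0,1]$. For $z\ge e$,
\[
e^{c(z)}=e^{c_H}+\int z\,\prob(ze^{-w}<T\le\tau)\,(G-H)(dw).
\]
The integrand lies in $[0,e]$ and vanishes when $z\ge e\tau$. Hence $\xi:=c_H-c(Te^W)$ satisfies
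\begin{equation}\label{e:xi}
|\xi|\le3v\ \text{ if }T\ge e,\qquad \xi=0\ \text{ if }T\ge e\tau .
\end{equation}
Also $\V=T(e^{W-c_H+\xi},1,\dots,1)$, with the exponent in $[-1,1]$. Setting $\phi(w):=(e^w+N-1)/N$, we get
\begin{equation}\label{e:repr}
\Theta=\psi(W-c_H+\xi),\qquad L=T\phi(W-c_H+\xi)\in[T/e,eT].
\end{equation}
In Model (S), relations \eqref{e:xi} and \eqref{e:repr} hold with the conventions $c_H=\xi=0$ and $\phi\equiv1$. In both cases the law belongs to the model, and
\begin{equation}\label{e:K}
K=\psi(J-c_H).
\end{equation}
Thus in Model (R), reweighting $H$ can move $K$ even when $J$ stays fixed.

\begin{lemma}\label{l:member}
Let $\Lambda\ge1$, $h,\omega\in(0,1]$ and $\tau=(\omega h^\kappa)^{-1/\rho}$. Suppose that $v\le1/30$ and
\begin{enumerate}[$(i)$]
\item $(G\wedge H)([w-r,w+r])\ge r^s/\Lambda$ for $w\in J$ and $0<r\le1$;
\item every point of $[0,1]$ is within $h$ of $J$, $v\le\Lambda h$ and $v^s\le\Lambda\omega$;
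\item $(G+H)\{w:[w-3v,w+3v]\not\subset J\}\le\Lambda\omega$.
\end{enumerate}
Then $P[G,H,\tau]\in\cP(s,\rho,\kappa;A_0)$, where $A_0$ depends only on $s,\rho,\kappa,\Lambda$.
\end{lemma}

\begin{proof}
Let $t\ge e^2$. On the event $T>t/e$ we have $|\xi|\le3v\le0.1$, and also $\xi=0$ if $t\ge e^2\tau$.

\emph{Leakage.} The event $L>t$ implies $T>t/e$. So $\ell(t,\delta)=0$ if $t\ge e^2\tau$. By (ii), $d(\Theta,K)\le h+3v\le4\Lambda h$ on this event, so $\ell(t,\delta)=0$ also if $\delta\ge4\Lambda h$. In the remaining case, $\Theta\notin K$ forces $W$ into the set in (iii). Therefore
\[
\ell(t,\delta)\le e\Lambda\omega=e\Lambda\tau^{-\rho}h^{-\kappa}\le Ct^{-\rho}\delta^{-\kappa}.
\]

\emph{Lower mass.} Let $\x=\psi(w_0-c_H)$ with $w_0\in J$, and consider the event
\[
|W-w_0|\le\delta/2,\qquad 1.2\,t<T\phi(W-c_H)\le1.8\,t .
\]
The law of $(T,W)$ dominates the product of the Pareto law and $G\wedge H$. By (i), the event has probability at least $(\delta/2)^s/(10\Lambda t)$. On it $T>t/e$, and hence $t<L\le2t$, because $\log\phi$ is $1$-Lipschitz and $|\xi|\le0.1$. Moreover $d(\Theta,\x)\le\delta/2+|\xi|$. Thus $\mu(t,\delta)\ge c\delta^s$ if $\delta\ge6v$ or $t\ge e^2\tau$.

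Otherwise (ii) gives $\delta^{s+\kappa}\le C\omega h^\kappa=C\tau^{-\rho}\le Ct^{-\rho}$. The lower bound required in \eqref{e:class} is then non-positive once $A_0$ is large enough.
\end{proof}

We also use Le Cam's method \cite[Chapter 2]{Tsy}. Let $P_0,\dots,P_M$ have angular supports $K_0,\dots,K_M$ with $D(K_0,K_j)\ge2a$ for $j\ge1$. Put $\bar P:=M^{-1}\sum_{j\ge1}P_j^n$. Considering the event $\{D(\Kh_n,K_0)<a\}$ shows that every estimator satisfies
\begin{equation}\label{e:lecam}
\max_{0\le j\le M}\ex_{P_j}D(\Kh_n,K_j)\ge\frac a2\bigl(1-\TV(P_0^n,\bar P)\bigr).
\end{equation}
Here $\TV\le\frac12\sqrt{\chi^2}$, where $\chi^2:=\int(d\bar P/dP_0^n)^2dP_0^n-1$. Since $\Z$ is a fixed function of $(T,W)$, it is enough to bound these quantities for samples of $(T,W)$.

\subsection{The minimax rate}

\begin{theorem}\label{t:minimax}
Let $s\ge1$, $\rho>0$, $\kappa\ge0$ and $\sigma:=(s+\kappa)/\rho$. Define
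\[
r_n:=\begin{cases}
(\log n/n)^{1/(s+\sigma)}&\text{in Model (S)},\\
(\log n/n)^{1/(s+\sigma)}&\text{in Model (R) with }s\ge2,\\
n^{-1/(2+\sigma)}&\text{in Model (R) with }s<2 .
\end{cases}
\]
For every sufficiently large $A$ there are constants $c,C>0$ such that, for all large $n$,
\[
c\,r_n\le\inf_{\Kh_n}\ \sup_{\cP(s,\rho,\kappa;A)}\ex D(\Kh_n,K)\le C\,r_n .
\]
The infimum is over all estimators. The upper bound holds for every $A\ge1$ and is attained by a trimmed grid estimator.
\end{theorem}

\begin{proof}
\emph{Step 1: the upper bound.} Write $r=r_n$. For large $n$ we have $r\ge1/n$ and $nr^{s+\sigma}\ge\log n$. In Model (R) we also have $nr^{2+\sigma}\ge1$. With $C_1:=2^{\rho+1}A$, choose
\[
k=\lceil nr^\sigma\rceil,\qquad p=\lceil2e^2C_1kr^s\rceil,\qquad m=\lceil1/r\rceil .
\]
Then $p\ge kr^s\ge\log n$ and $t=n/k\sim r^{-\sigma}\to\infty$. For large $n$ and $r\le\delta\le1$, \eqref{e:class} gives
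\[
\ell(t/2,\delta)\le C_1r^s,\qquad \mu(2t,\delta)\ge\delta^s/A-C_1r^s .
\]
So there is a constant $C_2\ge1$ such that $k\mu(2t,\delta)\ge16Np$ for $C_2r\le\delta\le1$. For such $\delta$, Proposition \ref{p:dev} yields
\[
\prob\bigl(D(\Kh,K)>9\delta+c_0r\bigr)\le2\varepsilon_k(\delta)+Cn^{N-1}e^{-Np}+e^{-p}\le2\varepsilon_k(\delta)+C/n .
\]
Integrating over $\delta$ gives $\ex D(\Kh,K)\le Cr+C\int_0^1\varepsilon_k(\delta)\,d\delta$. The integral is at most $C/k\le Cr$ in Model (S), and at most $Ck^{-1/2}\le Cr$ in Model (R).

\emph{Step 2: the lower bound $(\log n/n)^{1/(s+\sigma)}$ in both models.} Let $M$ be a large integer and $h=1/(2M+1)$. Divide $[0,1]$ into consecutive closed intervals $E_0,\dots,E_{2M}$ of length $h$. Let $G$ have density $h^{s-1}$ on the odd numbered intervals and a constant density on the even ones. This constant lies in $[1,2]$. For $1\le j\le M$, obtain $H_j$ from $G$ by translating the mass of $E_{2j-1}$ onto $E_{2j}$. With $\tau=h^{-\sigma}$, put $P_0=P[G]$ and $P_j=P[G,H_j,\tau]$.

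We check Lemma \ref{l:member} for $P_j$ with $\omega=v=h^s$. The set $J$ is $[0,1]$ with the interior of $E_{2j-1}$ removed, and $G\wedge H_j$ is the restriction of $G$ to $J$. Let $w\in J$. If $r\le4h$, then $[w-r,w+r]\cap J$ has length at least $r/4$, and hence mass at least $h^{s-1}r/4\ge(r/4)^s$. If $4h<r\le1$, the even intervals cover a part of $[w-r,w+r]$ of length at least $(r-h)/2\ge r/4$. This proves (i), and (ii) is immediate. The set in (iii) consists of the gap and a subset of $[0,1]$ of length at most $12v$, so its mass is $O(h^s)$. The same argument gives (i) for $P_0$, where $v=0$ and (ii), (iii) are trivial. So all these laws lie in the class when $A$ is large, uniformly in $M$.

We have $|c_G-c_{H_j}|\le eh^{s+1}\le h$. If $y$ is the midpoint of $E_{2j-1}$, then $y-c_{H_j}$ belongs to $[0,1]-c_G$ and is at distance $h/2$ from $J-c_{H_j}$. By \eqref{e:K}, $D(K_0,K_j)\ge ch$.

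Write $1+f_j$ for the likelihood ratio of $(T,W)$ under the $j$th law with respect to the $0$th. The function $f_j$ has mean zero, is bounded by $1$ in absolute value, and vanishes outside $\{T>\tau,\ W\in E_{2j-1}\cup E_{2j}\}$. So $\ex_0f_if_j=0$ for $i\ne j$, and $\ex_0f_j^2\le\ex_0|f_j|=2h^{s+\sigma}$. Consequently
\[
\chi^2=\frac1{M^2}\sum_{i,j}\bigl[(1+\ex_0f_if_j)^n-1\bigr]\le\frac1M\exp(2nh^{s+\sigma}).
\]
Choose $M$ so that $h\sim c_1(\log n/n)^{1/(s+\sigma)}$, where $2c_1^{s+\sigma}<1/(s+\sigma)$. Then $\chi^2\to0$, and \eqref{e:lecam} gives the bound.

\emph{Step 3: the lower bound $n^{-1/(2+\sigma)}$ in Model (R).} Let $G$ be the Beta$(s,s)$ law. Put
\[
h=(2n)^{-1/(2+\sigma)},\qquad \tau=h^{-\sigma},\qquad H(dw)=\bigl(1+h(2w-1)\bigr)G(dw).
\]
Then $J=[0,1]$, $v\le h$, and $G\wedge H\ge G/2$ for large $n$. Every subinterval of $[0,1]$ of length $r$ has $G$-mass at least $cr^s$. The points within $3h$ of $\{0,1\}$ have mass $O(h^s)$. So Lemma \ref{l:member} applies to $P_0=P[G]$ and $P_1=P[G,H,\tau]$ with $\omega=h^s$.

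By the symmetry of $G$,
\[
e^{c_H}-e^{c_G}=h\int(2w-1)e^w\,G(dw)\ge ch .
\]
The supports $\psi([0,1]-c_G)$ and $\psi([0,1]-c_H)$ are therefore at distance at least $ch$. On the other hand, $\chi^2\le(1+h^2/\tau)^n-1\le e^{1/2}-1<1$. Now apply \eqref{e:lecam}.
\end{proof}

\begin{remark}
If the marginals in Model (R) are known, take $\widehat\V_i=\V_i$. Then \eqref{e:sandwich} always holds, and Step 1 gives the rate $(\log n/n)^{1/(s+\sigma)}$ on the same class for every $s\ge1$. So the slower rate for $s<2$ is due to the unknown marginals, and no other use of the data avoids it.

For example, $s=1$ covers a bivariate angular density that is bounded below on an interval support. With $\rho=1$ and $\kappa=0$, the rate changes from $(\log n/n)^{1/2}$ to $n^{-1/3}$.
\end{remark}

\subsection{Estimation with unknown exponents}

The choice of $k$ and $p$ above depends on $\pi=(s,\rho,\kappa)$ and on $A$. We now determine what can be achieved without them. The construction uses Lepski's method \cite{Lep}. Liu and Gao \cite{LG} found a related obstruction to adapting to both smoothness and contamination in density estimation. The idea of describing all attainable rate functions appears, for bandit problems, in Hadiji \cite{Had}. Set
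\[
\gamma^*(s,\rho,\kappa):=\Bigl(s+\frac{s+\kappa}\rho\Bigr)^{-1}.
\]

\begin{theorem}\label{t:adapt}
Let $\Pi$ be a non-empty subset of $[1,\infty)\times(0,\infty)\times[0,\infty)$ and let $\gamma\colon\Pi\to(0,\infty)$. In Model (R), assume $s\ge2$ throughout $\Pi$. The following are equivalent.
\begin{enumerate}[$1)$]
\item There is one estimator $\Kh_n$ such that, for all $\pi\in\Pi$ and $A\ge1$,
\[
\sup_{\cP(\pi;A)}\ex D(\Kh_n,K)=O\bigl(n^{-\gamma(\pi)}\log^2n\bigr).
\]
\item For all $\pi=(s,\rho,\kappa)$ and $\pi'=(s',\rho',\kappa')$ in $\Pi$,
\begin{equation}\label{e:cross}
\min\{\gamma(\pi),\gamma(\pi')\}\le\gamma^*(s,\rho',\kappa').
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
$1)\Rightarrow2)$: Put $h=(2n)^{-\gamma^*(s,\rho',\kappa')}$ and $\tau=h^{-(s+\kappa')/\rho'}$. Let $E$ be the open interval of length $h$ centered at $1/2$. Let $G$ have density $h^{s-1}$ on $E$ and a constant density on $[0,1]\setminus E$. Let $H$ be uniform on $[0,1]\setminus E$, so that $v=h^s$.

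As in Step 2 above, $G([w-r,w+r])\ge(r/4)^s$ for $w\in[0,1]$ and $r\le1$. Hence $P[G]\in\cP(\pi;A)$ for large $A$. For $w\in J$, $r\le1$ and large $n$,
\[
(G\wedge H)([w-r,w+r])\ge r/4\ge r^{s'}/4 .
\]
Also $v^{s'}\le h^s$, and the set in (iii) has mass $O(h^s)$. Lemma \ref{l:member}, with parameters $\pi'$ and $\omega=h^s$, gives $P[G,H,\tau]\in\cP(\pi';A)$ for large $A$.

Since $|c_G-c_H|\le ev<1/2$, the point $1/2-c_H$ lies in $[0,1]-c_G$. It is at distance $h/2$ from $J-c_H$, so the two supports are at distance at least $ch$. The samples are within $nv/\tau=1/2$ in total variation. By \eqref{e:lecam}, one of the two maximal risks is at least $ch$ for every large $n$. This forces \eqref{e:cross}.

$2)\Rightarrow1)$: Taking $\pi=\pi'$ shows that $\gamma<1$. Call an integer $j\ge2\log\log n$ \emph{active} if $j\le\gamma(\pi)\log n$ for some $\pi\in\Pi$. For large $n$, the active integers form a non-empty finite interval. For active $j$ put
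\[
s_j:=\sup\{s:\pi=(s,\rho,\kappa)\in\Pi,\ j\le\gamma(\pi)\log n\}.
\]
If $j\le\gamma(\pi')\log n$, taking the supremum in \eqref{e:cross} gives
\begin{equation}\label{e:budget}
j\Bigl(s_j+\frac{s_j+\kappa'}{\rho'}\Bigr)\le\log n .
\end{equation}
In particular $js_j\le\log n$. Define
\[
k_j:=\lfloor e^{js_j}\rfloor,\qquad \delta_j:=e^{-j}\log^2n,\qquad \Kh^{(j)}:=\Kh(k_j,\lceil\log n\rceil,n).
\]
Let $\hat\jmath$ be the largest active $j$ such that $D(\Kh^{(j)},\Kh^{(i)})\le20\delta_i$ for all active $i\le j$. The estimator is $\Kh^{(\hat\jmath)}$.

Fix $\pi'$ and $A$, put $j_*=\lfloor\gamma(\pi')\log n\rfloor$, and consider a law in $\cP(\pi';A)$. The following bounds hold for large $n$, uniformly in the law and in active $j\le j_*$. By \eqref{e:budget},
\[
t_j:=n/k_j\ge e^{j(s_j+\kappa')/\rho'}\ge(\log n)^{2/\rho'},\qquad\text{so}\qquad k_jt_j^{-\rho'}\delta_j^{-\kappa'}\le1 .
\]
Since $1\le s'\le s_j$, \eqref{e:class} gives
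\[
k_j\ell(t_j/2,\delta_j)\le2^{\rho'}A,\qquad k_j\mu(2t_j,\delta_j)\ge\frac{\log^2n}{2A}-A .
\]
Moreover $k_j\ge\frac12\log^2n$ and $c_0/n\le\delta_j\le1$. In Model (R), $s_j\ge2$ gives $k_j\delta_j^2\ge\frac12\log^4n$. Proposition \ref{p:dev} now shows that $\prob(D(\Kh^{(j)},K)>10\delta_j)\le n^{-2}$.

So with probability at least $1-1/n$, we have $D(\Kh^{(j)},K)\le10\delta_j$ for all active $j\le j_*$. On that event $\hat\jmath\ge j_*$, and
\[
D(\Kh^{(\hat\jmath)},K)\le20\delta_{j_*}+10\delta_{j_*}\le30e\,n^{-\gamma(\pi')}\log^2n .
\]
Since $D$ is bounded and $\gamma(\pi')<1$, the bound on the expectation follows.
\end{proof}

\begin{remark}
The optimal exponent $\gamma=\gamma^*$ satisfies \eqref{e:cross} if $s$ is constant on $\Pi$, and also if $(\rho,\kappa)$ is constant. Knowing either is therefore enough to attain the minimax rate up to logarithms. Knowing neither can cost a power of $n$. In Model (S), the classes with parameters $(2,1,0)$ and $(1,1/3,0)$ both have exponent $1/4$, but the best exponent on their union is $1/8$.
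\end{remark}

\begin{corollary}
In each model there is one estimator, requiring no input besides the data, whose maximal risk over every class $\cP(s,\rho,\kappa;A)$ tends to zero at a polynomial rate.
\end{corollary}

\begin{proof}
Let $\Pi$ consist of all parameters allowed in Theorem \ref{t:adapt}, and put $\gamma(\pi)=\max\{s,\,1+(1+\kappa)/\rho\}^{-2}$. Then \eqref{e:cross} holds, because
\[
1/\gamma^*(s,\rho',\kappa')\le s\bigl(1+(1+\kappa')/\rho'\bigr)\le\max\{1/\gamma(\pi),1/\gamma(\pi')\}.
\]
In Model (R), a class with $s<2$ is contained in the class with $s=2$.
\end{proof}

\subsection{Closing remarks}

A few extreme angles in an unexpected place may be leakage, or they may mark a part of the support that carries little mass. Theorems \ref{t:dich} and \ref{t:adapt} describe how much prior information is needed to tell these explanations apart.

All results here assume independent observations, and the constants have not been optimized. Two questions are not settled. One is the minimax rate for $s<1$, which concerns thin supports such as finite sets. The other is the analogue of Theorem \ref{t:adapt} for unknown marginals with $s<2$.

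\end{document}
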